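# Convex penalties and minimax estimation of a multidimensional linear functional in sparse Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the sum of the means of $n$ independent $p$-dimensional Gaussian vectors, at most $s$ of these means being nonzero. Collier and Dalalyan showed that the group structure allows a polynomial gain in this problem, but none of their estimators achieving this gain is least squares with a fixed convex penalty. We ask whether such an estimator exists. We first prove that every convex penalty that is separable over the columns, or depends only on their norms, has risk at least of order $s^2p\wedge np$. This confirms a conjecture of these authors. We then construct a norm for which penalized least squares selects no null column and attains, up to a logarithmic factor, the rate $sp+s^2$ of their combinatorial estimator. A second norm, computable by semidefinite programming and independent of $s$, attains $sp+(s^2\sqrt p\wedge sn)$ up to logarithmic factors. In part of the parameter range, this is polynomially smaller than the risk of group thresholding. Both norms also apply to robust estimation of a mean and to multi-task regression.

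## 1. Introduction

Penalized least squares with a convex penalty is a standard way of exploiting structure in high dimension. The resulting estimator is a Lipschitz function of the data, and its definition carries over from denoising to regression. For a matrix with few nonzero columns, the usual penalty is the group lasso, which is nearly minimax in Frobenius norm (Lounici et al., 2011). This paper is concerned with the estimation of the sum of the columns, for which the situation is different.

For scalar observations, the minimax rate of estimating the sum of a sparse vector is attained by thresholding (Collier et al., 2017); see Xie and Huang (2025) for weighted sums. The vector-valued problem was introduced by Collier and Dalalyan (2017), hereafter CD. Up to logarithmic factors, they obtained the rate $s^2p$ for element-wise thresholding, $sp+s^2\sqrt p$ for group thresholding, and $sp+s^2$ for a greedy search over subsets of columns.

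Their group soft thresholding estimator minimizes a group lasso criterion, but with weights that depend on the data. In their footnote 1 they conjecture that fixed weights would not do. The issue returns in their study of robust estimation, where the group lasso gives a bound of order $s^2p/n^2$ and the criterion they would prefer is not convex. This suggests the following question.

> *Can least squares with a fixed convex penalty, of any form, benefit from the group structure when estimating a linear functional?*

Earlier work makes a negative answer plausible. Separable penalties can miss the minimax rate in sparse regression (Zhang et al., 2017). Convex penalties can fall short of the Bayes risk (Celentano and Montanari, 2022). In the scalar sequence model, symmetric convex penalties behave to first order like separable ones (Celentano, 2019). Finally, convex M-estimators of a mean based on a function of the Euclidean distance have a bias of order $\sqrt p$ times the fraction of outliers (Prasad et al., 2019).

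We show that the answer is negative for the usual penalties and positive in general. The results are collected in Table 1.

| Estimator | Risk | Convex penalty | Polynomial time | Stated in |
|---|---|---|---|---|
| Any separable or radial convex penalty | at least $s^2p\wedge np$ | yes | – | Theorem 1 |
| Group thresholding | $sp+(s^2\sqrt p\wedge np)$ | no | yes | CD |
| Greedy subset selection | $sp+s^2$ | no | not known | CD |
| Chain norm | $sp+s^2$ | yes | not known | Theorem 2 |
| Semidefinite norm | $sp+(s^2\sqrt p\wedge sn)$ | yes | yes | Theorem 3 |
| Any estimator | at least $sp+(s^2\wedge n)$ | – | – | CD |

*Table 1. Worst-case risks divided by the noise variance, with constants and logarithmic factors omitted.*

The positive results rest on a geometric property of the dual unit ball of the penalty: any few columns of any of its points can be completed by fresh Gaussian noise without leaving the ball. The main work is to construct balls that have this property and whose narrow submatrices have a small spectral norm. The same property yields guarantees in two models with a non-orthogonal design.

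### 1.1 Organization

Section 2 contains the results on the linear functional. Robust estimation and regression are treated in Section 3, and open questions in Section 4. Sections 5, 6 and 7 contain the main proofs, a technical lemma and the tail bounds.

### 1.2 Notation

For a matrix $A$ with columns $a_i$, let $A_J$ be the submatrix of the columns indexed by $J$. We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and
$$\|A\|_{2,1}=\sum_i\|a_i\|_2,\qquad \|A\|_{2,\infty}=\max_i\|a_i\|_2,\qquad \|A\|_{(k)}=\max_{|J|\le k}\|A_J\|.$$
Once a set $S\subset[n]$ is fixed, $[G,Z]$ is the matrix equal to $G$ on the columns in $S$ and to $Z$ on the others. The letters $c$ and $C$ denote positive universal constants. Throughout, $n\ge2$ and
$$w=6\sqrt{\log n}.$$

## 2. Estimation of a linear functional

We observe the $p\times n$ matrix
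$$Y=\Theta+\sigma\Xi,$$
where $\Xi$ has independent standard Gaussian entries and $\sigma>0$ is known. The matrix $\Theta$ belongs to the set $\mathcal M(p,n,s)$ of matrices with at most $s$ nonzero columns, $1\le s\le n$. The target is $L(\Theta)=\Theta\mathbf 1_n$.

A *convex penalty* is a proper closed convex function $f$ on $\mathbb R^{p\times n}$ that may depend on $(p,n,s,\sigma)$ but not on $Y$. The associated estimator and its worst-case risk are
$$\widehat\Theta=\arg\min_T\Big\{\tfrac12\|Y-T\|_F^2+f(T)\Big\},\qquad R_s(f)=\sup_{\Theta\in\mathcal M(p,n,s)}\mathbf E\,\|L(\widehat\Theta)-L(\Theta)\|_2^2. \tag{1}$$

Our benchmark is Theorem 5 of CD: every estimator has worst-case risk at least
$$c\,\sigma^2\big(sp+s^2\log(1+n/s^2)\big). \tag{2}$$

### 2.1 Separable and radial penalties

We call $f$ *separable* if $f(T)=\sum_if_i(t_i)$, and *radial* if $f(T)$ depends only on $(\|t_1\|_2,\dots,\|t_n\|_2)$. These classes include the lasso, the group lasso with arbitrary fixed weights, the sparse group lasso and group SLOPE.

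**Theorem 1.** *Every convex penalty that is separable or radial satisfies*
$$R_s(f)\ge\frac{\sigma^2}{16}\,(s^2p\wedge np).$$

Such penalties therefore do no better, up to logarithmic factors, than element-wise thresholding or the plain sum of the observations. In particular, the conjecture of CD is true. The proof examines the bias at very large signals, an idea used for convex estimators by Bellec (2018).

### 2.2 Extensible bodies

A *body* is a compact, convex, centrally symmetric set $K\subset\mathbb R^{p\times n}$ with nonempty interior. It is the dual unit ball of the norm $\Omega_K(T)=\max_{G\in K}\langle G,T\rangle$. For $S\subset[n]$, put $K_S=\{G_S:G\in K\}$. For $G\in K_S$, define the *fiber*
$$K(G)=\{Z:[G,Z]\in K\}.$$
The size of $K$ is measured by
$$\Phi_s=\Phi_s(K)=\max_{G\in K}\|G\|_{(s)}.$$

**Definition.** Let $r\ge1$. A body $K$ is *$(s,r)$-extensible* if, for every $S$ with $|S|\le s$ and every $G\in K_S$,
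$$\mathbf P\big(Z\in\operatorname{int}K(G)\big)\ge1-n^{-2}$$
whenever the columns of $Z$ are independent $\mathcal N(b,\Sigma)$ vectors with $\|b\|_2\le1$, $\Sigma\preceq I_p$ and $\operatorname{tr}\Sigma\le r$.

Only $b=0$ and $\Sigma=I_p$ are needed in this section. The general case is used in Section 3.

**Proposition 1.** *Let $K$ be $(s,p)$-extensible and $f=\sigma\Omega_K$. Then*
$$R_s(f)\le\sigma^2(6sp+4s\Phi_s^2).$$
*Moreover, for every $\Theta\in\mathcal M(p,n,s)$, with probability at least $1-2n^{-2}$, every null column of $\Theta$ is null in $\widehat\Theta$ and*
$$\|\widehat\Theta-\Theta\|\le\sigma\big(\sqrt p+\sqrt s+2\sqrt{\log n}+\Phi_s\big).$$

Two examples show what has to be reconciled.

- The group lasso body $\{\|G\|_{2,\infty}\le\sqrt p+w\}$ is extensible. Its columns can all be aligned, however, so $\Phi_s^2\asymp s(p+\log n)$. Proposition 1 then shows that Theorem 1 is sharp when $p\ge\log n$ and $s^2\le n$.
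- The body $\{\|G\|_{(s)}\le\tau\}$ with $\tau^2\asymp p+s\log n$ has the right size and contains a typical noise matrix. It is not extensible for $s\ge2$: if one column equals $\tau u$, with $\|u\|_2=1$, then all the other columns must be orthogonal to $u$.

### 2.3 The chain norm

In the second example, the given columns have used up the spectral budget in some direction. Our remedy is to pass the noise in such directions on to a second layer, which has a slightly larger budget but may make only a small correction to each column. The second layer can be saturated too, but in fewer directions, because small columns cannot saturate many. After logarithmically many layers, the remaining noise is small enough to need no spectral constraint.

Fix $k\in[n]$ and $r\ge1$, and set
$$q=\big\lceil\tfrac12\log_2k\big\rceil,\qquad \tau=\sqrt r+w\sqrt k,\qquad \phi_l=5w\sqrt{2lk},\qquad \lambda_l=2^{q+3-l}w.$$
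Let $K^{\rm ch}_k$ be the set of matrices $H+X_{q+1}$, where $X_0=0$ and $H,X_1,\dots,X_{q+1}\in\mathbb R^{p\times n}$ satisfy
$$\begin{aligned}
\|H\|_{(k)}&\le\tau,\\
\|X_l\|_{(k)}&\le\phi_l &&(1\le l\le q),\\
\|X_l-X_{l-1}\|_{2,\infty}&\le\lambda_l &&(1\le l\le q+1).
\end{aligned}\tag{3}$$
By convex duality, the corresponding norm is
$$\tau\|T\|^*_{(k)}+\min_{T_1,\dots,T_q}\Big\{\sum_{l=1}^{q+1}\lambda_l\|T_l\|_{2,1}+\sum_{l=1}^{q}\phi_l\|T_{l+1}-T_l\|^*_{(k)}\Big\},\qquad T_{q+1}=T,$$
where $\|\cdot\|^*_{(k)}$ is the dual of $\|\cdot\|_{(k)}$. This formula is not used in the proofs.

The ingredients of this norm are known. The norm $\|\cdot\|_{(k)}^*$ is one of the sparse trace norms of Richard et al. (2014), and it is the nuclear norm when $k=n$. Splitting a matrix between the nuclear and group lasso norms is the outlier pursuit of Xu et al. (2012). The geometric decrease of the dimension recalls the recursive algorithm of Lai et al. (2016).

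**Theorem 2.** *The body $K_k^{\rm ch}$ is $(k,r)$-extensible, and*
$$\Phi_k\le\sqrt r+5w\sqrt k\,\big(1+\sqrt{2q}\big).$$
*In particular, for $k=s$ and $r=p$, the penalty $f=\sigma\Omega_{K_s^{\rm ch}}$ satisfies*
$$R_s(f)\le C\sigma^2\big(sp+s^2\log(2s)\log n\big).$$

This is the rate of greedy subset selection, with an extra factor $\log(2s)$ in the second term. By (2), it is minimax up to a constant when $s\log(2s)\log n=O(p)$, and up to logarithmic factors when $s=O(p\vee\sqrt n)$. No bound on the magnitude of $\Theta$ is required.

The penalty is not tailored to the vector $\mathbf 1_n$. Proposition 1 also gives, with high probability,
$$\|\widehat\Theta-\Theta\|^2\le C\sigma^2\big(p+s\log(2s)\log n\big),$$
which controls all the functionals $\Theta a$ at once. The minimax rate for this loss is $\sigma^2(p+s\log(en/s))$. It was obtained by Ma and Wu (2015) with a combinatorial procedure.

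### 2.4 A norm computable in polynomial time

The constraints (3) involve all subsets of $k$ columns, and we know no efficient way to handle them in general. For $k=n$, they are ordinary spectral constraints. We combine this case with a bound on the coherence of the columns.

Put $a=\sqrt r+w$. Let $K^{\rm coh}$ be the set of matrices $G$ for which there is a symmetric $n\times n$ matrix $M$ with
$$G^\top G\preceq M,\qquad M_{ii}\le a^2,\qquad |M_{ij}|\le a(1+w)\quad(i\ne j). \tag{4}$$
The corresponding norm is the maximum, over positive semidefinite $M$ obeying these entrywise bounds, of the nuclear norm of $TM^{1/2}$. It is thus related to the trace lasso (Grave et al., 2011) and to variational Gram functions (Jalali et al., 2017). Define
$$K^{\rm sdp}=K^{\rm coh}\cap K^{\rm ch}_n.$$

**Theorem 3.** *The body $K^{\rm sdp}$ is $(n,r)$-extensible, and for every $s\in[n]$,*
$$\Phi_s^2\le2r+C\Big\{s\big(\sqrt{r\log n}+\log n\big)\wedge n\log^2n\Big\}.$$
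*In particular, for $r=p$, the penalty $f=\sigma\Omega_{K^{\rm sdp}}$ satisfies, simultaneously for all $s\in[n]$,*
$$R_s(f)\le C\sigma^2\Big(sp+\Big\{s^2\big(\sqrt{p\log n}+\log n\big)\wedge sn\log^2n\Big\}\Big).$$

The estimator equals $Y$ minus its Euclidean projection onto $\sigma K^{\rm sdp}$. By Schur complements, this projection is a semidefinite program of size polynomial in $n$ and $p$.

The first term of the minimum shows that a fixed norm matches the $s^2\sqrt p$ of group thresholding. By the second term, the estimator is minimax up to a factor $\log^2n$ for all $s$ as soon as $p\ge n$. For example, if $p=n$ and $s=n^{3/4}$, its risk is $O(\sigma^2n^{7/4}\log^2n)$. Group hard thresholding has risk at least $c\sigma^2n^2$ there, whatever the threshold (CD, Proposition 1).

## 3. Robust estimation and regression

### 3.1 Robust estimation of the mean

Let $S\subset[n]$ be an unknown set of $s$ outliers. The vectors $Y_i$, $i\notin S$, are independent $\mathcal N(\mu,\sigma^2I_p)$. The matrix $Y_S$ is arbitrary but independent of them. This includes the mean-shift model of CD. We take their profile likelihood estimator and change only the norm:
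$$(\widehat\mu,\widehat\Theta)\in\arg\min_{m,T}\Big\{\tfrac12\|Y-m\mathbf 1_n^\top-T\|_F^2+\sigma\Omega_K(T)\Big\}. \tag{5}$$
Write $\bar Y_{S^c}$ for the average of the inliers.

**Theorem 4.** *Let $K$ be $(s,p)$-extensible, with $s\le n/2$ and $s\Phi_s^2\le n^2/4$. With probability at least $1-2n^{-2}$, the solution of (5) is unique, $\widehat\Theta_{S^c}=0$, and*
$$\|\widehat\mu-\bar Y_{S^c}\|_2\le\frac{2\sigma\sqrt s\,\Phi_s}{n}.$$

For the chain norm, the conditions hold if $sp+s^2\log(2s)\log n\le cn^2$. With probability at least $1-3n^{-2}$ we then have
$$\|\widehat\mu-\mu\|_2^2\le C\sigma^2\Big(\frac{p+\log n}{n}+\frac{s^2}{n^2}\log(2s)\log n\Big).$$
Up to logarithmic factors, this is the minimax rate in Huber's model (Chen et al., 2018). Thus the factor $p$ multiplying $s^2/n^2$ in Theorem 6 of CD can be removed without leaving the class of estimators (5). We do not claim a better rate than that of iterative filtering and reweighting, which are nearly minimax in polynomial time (Diakonikolas et al., 2019; Dalalyan and Minasyan, 2022).

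### 3.2 Multi-task regression

One reason given by CD for seeking a convex formulation is its extension to regression. Suppose that we observe $D$ and
$$V=\Theta D+\sigma W,\qquad \Theta\in\mathcal M(p,n,s),$$
where $D\in\mathbb R^{n\times N}$ and $W\in\mathbb R^{p\times N}$ are independent standard Gaussian matrices. There are $p$ tasks, $n$ covariates and $N$ observations. Define
$$\widehat\Theta\in\arg\min_T\Big\{\tfrac12\|V-TD\|_F^2+\nu\,\Omega_K(T)\Big\},\qquad \nu=32\sigma\sqrt{N+p}. \tag{6}$$

**Theorem 5.** *Let $s\le N/64$ and $r=p\wedge(N/64)$. Let $K$ be $(s,r)$-extensible with $\Phi_s^2\le N/16$. With probability at least $1-2n^{-2}-3e^{-N/32}$, the solution of (6) is unique, every null column of $\Theta$ is null in $\widehat\Theta$, and*
$$\|\widehat\Theta-\Theta\|^2\le C\sigma^2\,\frac{p+s+\log n+\Phi_s^2}{N}.$$

For the chain norm, it suffices that $N\ge Cs\log(2s)\log n$, and the bound is of order $\sigma^2(p+s\log(2s)\log n)/N$. For the semidefinite norm, it suffices that $N\ge Cs(\sqrt{r\log n}+\log n)$, and the bound is of order $\sigma^2(p+s\sqrt{p\log n}+s\log n)/N$. The Frobenius bound for the group lasso only gives $\sigma^2s(p+\log n)/N$ for the same loss.

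## 4. Conclusion and perspectives

The failure of the group lasso for the linear functional comes from its inability to penalize the alignment of different columns. Norms that take the relative directions of the columns into account recover the polynomial gains found by Collier and Dalalyan, while retaining convexity and the absence of false positives.

We do not know whether the factor $\log(2s)$ in Theorem 2 is necessary for a norm that selects no null column. We also do not know whether a single norm can attain the rate of Theorem 2 for all $s$ at once. Finally, our constants are large, and it would be useful to have a calibrated version of the semidefinite norm together with a fast first-order solver.

## 5. Proofs of the main results

By rescaling, we take $\sigma=1$ in all proofs.

### 5.1 Proofs of the results of Section 2

**Proof of Theorem 1.** Write $R=R_s(f)$ and suppose that $R\le np/16$. It suffices to show that $2\sqrt R\ge s\sqrt p/2$.

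Let $F(Y)$ be the minimum value in (1). The function $F$ is convex, and its gradient $\Psi(Y)=Y-\widehat\Theta(Y)$ is 1-Lipschitz. If $f$ is separable, the $i$th column $\widehat\theta_i$ depends only on $Y_i$. If $f$ is radial, $\widehat\Theta$ commutes with applying a separate orthogonal map to each column, and in particular with changing the sign of one column.

In both cases the columns of $\widehat\Theta(\Xi)$ are uncorrelated. The variances $V_i=\mathbf E\|\widehat\theta_i(\Xi)-\mathbf E\widehat\theta_i(\Xi)\|_2^2$ therefore sum to at most $R$. Let $S$ index the $s$ smallest of them. Then
$$\sum_{i\in S}\sqrt{V_i}\le s\sqrt{R/n}\le s\sqrt p/4. \tag{7}$$

Fix a unit vector $v$, let $U=v\mathbf 1_S^\top$, and put $\varphi(t)=\mathbf EF(tU+\Xi)$. The function $\varphi$ is convex, with derivative $\varphi'(t)=\mathbf E\langle\Psi(tU+\Xi),U\rangle$. For any matrix $Y'$, convexity of $F$ gives $\varphi(t)\ge F(Y')+\langle\Psi(Y'),tU-Y'\rangle$. Hence
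$$\lim_{t\to\infty}\varphi'(t)\ge\langle\Psi(Y'),U\rangle.$$

The bias of $L(\widehat\Theta)$ at $tU$ is $B(t)=-\mathbf E\Psi(tU+\Xi)\mathbf 1_n$, and $\|B(t)\|_2\le\sqrt R$. The columns of $\mathbf E\Psi(tU+\Xi)$ outside $S$ do not depend on $t$: this is clear for separable $f$, and they vanish by symmetry for radial $f$. It follows that $\langle v,B(0)-B(t)\rangle=\varphi'(t)-\varphi'(0)$. Letting $t\to\infty$, we obtain
$$2\sqrt R\ge\langle\Psi(Y')-\mathbf E\Psi(\Xi),\,v\mathbf 1_S^\top\rangle\qquad\text{for all }Y'\text{ and all unit }v. \tag{8}$$

*Separable case.* Apply (8) with $Y'=\zeta\mathbf 1_n^\top$ and $v=\zeta/\|\zeta\|_2$. Multiply by $\|\zeta\|_2$ and integrate over $\zeta\sim\mathcal N(0,I_p)$. By the Cauchy–Schwarz inequality and (7),
$$2\sqrt{Rp}\ge\sum_{i\in S}\big(p-\mathbf E\langle\widehat\theta_i(\zeta),\zeta\rangle\big)\ge sp-\sqrt p\sum_{i\in S}\sqrt{V_i}\ge\frac{3sp}4 .$$

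*Radial case.* Here $\mathbf E\Psi(\Xi)=\mathbf E\widehat\Theta(\Xi)=0$. Apply (8) with $Y'_i=\|\xi_i\|_2v$. By equivariance, $\|\widehat\theta_i(Y')\|_2=\|\widehat\theta_i(\Xi)\|_2$. Taking expectations and using $\mathbf E\|\xi_i\|_2\ge\sqrt{2p/\pi}$, we get
$$2\sqrt R\ge\sum_{i\in S}\big(\mathbf E\|\xi_i\|_2-\sqrt{V_i}\big)\ge\Big(\sqrt{2/\pi}-\tfrac14\Big)s\sqrt p\ge\frac{s\sqrt p}2.\qquad\square$$

**Proof of Proposition 1.** Let $S$ be the support of $\Theta$, and let $\widetilde T$ solve (1) under the constraint $T_{S^c}=0$. The matrix $G=Y_S-\widetilde T_S$ is a function of $Y_S$, and it belongs to $K_S$ by Lemma 1. Since $\Xi_{S^c}$ is independent of $G$, the event $\mathcal E=\{\Xi_{S^c}\in\operatorname{int}K(G)\}$ has probability at least $1-n^{-2}$. On this event, Lemma 1 gives
$$\widehat\Theta_{S^c}=0,\qquad \widehat\Theta_S-\Theta_S=\Xi_S-G,\qquad \|G\|\le\Phi_s.$$
The spectral bound now follows from Lemma 2.

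The contribution of $\mathcal E$ to the risk is at most $2sp+2s\Phi_s^2$. On its complement, we use the fact that $Y-\widehat\Theta\in K$, which is Lemma 1 with $S=[n]$. It implies
$$\|L(\widehat\Theta)-L(\Theta)\|_2\le\|\Xi\mathbf 1_n\|_2+n\Phi_s.$$
Since $\mathbf E\|\Xi\mathbf 1_n\|_2^4\le3n^2p^2$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by $2\sqrt3\,p+2\Phi_s^2$. Adding the two contributions completes the proof. $\square$

**Proof of Theorem 2.** The set $K=K_k^{\rm ch}$ is a body, since the constraints (3) are convex, closed, symmetric and bounded, and they allow any sufficiently small $H$. The bound on $\Phi_k$ follows from
$$\|H+X_{q+1}\|_{(k)}\le\tau+\phi_q+\sqrt k\,\lambda_{q+1}.$$
The risk bound will follow from Proposition 1, so it remains to prove extensibility.

Fix $S$ with $|S|\le k$ and $G\in K_S$. Choose $H,X_1,\dots,X_{q+1}$ satisfying (3) with $G=(H+X_{q+1})_S$. Put $\beta=5w\sqrt k$, so that $\phi_l^2=2l\beta^2$. Define the following orthogonal projections in $\mathbb R^p$:

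- $P$ projects onto the column space of $H_S$, and has rank at most $k$.
- For $1\le l\le q$, $P_l$ projects onto the span of the eigenvectors of $(X_l)_S(X_l)_S^\top$ with eigenvalue greater than $\phi_l^2-\beta^2$.
- $P_{q+1}=0$.

Let $d_l$ be the rank of $P_l$.

*Step 1: few directions are nearly saturated.* Let $1\le l\le q$, and let $v$ be a unit vector in the range of $P_l$. Then
$$\|(X_l)_S^\top v\|_2\ge\beta\sqrt{2l-1},\qquad \|(X_{l-1})_S^\top v\|_2\le\beta\sqrt{2l-2}.$$
Therefore $\|(X_l-X_{l-1})_S^\top v\|_2\ge\beta/\sqrt{8l}$. Summing the squares over an orthonormal basis of this range gives
$$\frac{d_l\beta^2}{8l}\le\|(X_l-X_{l-1})_S\|_F^2\le k\lambda_l^2.$$
Since $l\le q\le\log_2n$ and $\beta^2=900k\log n$, we conclude that
$$\sqrt{d_l}\le\lambda_l/8. \tag{9}$$
This also holds trivially for $l=q+1$.

*Step 2: a good event.* Let $Z$ be as in the definition of extensibility. The projections above do not depend on $Z$. By Lemma 3, the inequalities
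$$\begin{aligned}
&\|Z\|_{(k)}<\tau,\qquad \|PZ\|_{(k)}<\beta,\qquad \|PZ\|_{2,\infty}<\sqrt k+w,\\
&\|P_lPZ\|_{2,\infty}<\sqrt{d_l}+w\quad(1\le l\le q)
\end{aligned}\tag{10}$$
hold together outside an event of probability $(q+3)n^{-5}\le n^{-2}$. They define an open set of matrices $Z$. It is thus enough to show that they imply $[G,Z]\in K$.

*Step 3: the extension.* Set $\widetilde X_0=0$ and
$$\widetilde H=[H_S,(I-P)Z],\qquad \widetilde X_l=[(X_l)_S,(I-P_l)PZ]\quad(1\le l\le q+1).$$
Then $\widetilde H+\widetilde X_{q+1}=[G,Z]$. We check the three constraints in (3).

Let $|J|\le k$. Separating the columns of $J$ inside and outside $S$, we have
$$\widetilde H_J\widetilde H_J^\top\preceq\tau^2P+\tau^2(I-P)=\tau^2I.$$
In the same way, for $1\le l\le q$,
$$(\widetilde X_l)_J(\widetilde X_l)_J^\top\preceq\big\{\phi_l^2P_l+(\phi_l^2-\beta^2)(I-P_l)\big\}+\beta^2(I-P_l)=\phi_l^2I.$$

The third constraint holds on the columns in $S$ by assumption. For a column $z$ of $Z$, the first increment has norm at most $\|Pz\|_2<\sqrt k+w\le\lambda_1$. For $2\le l\le q+1$, the increment is $(P_{l-1}-P_l)Pz$. By (9) and (10), its norm is at most
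$$\sqrt{d_{l-1}}+\sqrt{d_l}+2w\le\frac{\lambda_l}4+\frac{\lambda_l}8+\frac{\lambda_l}2<\lambda_l,$$
where we used $\lambda_{l-1}=2\lambda_l$ and $\lambda_l\ge4w$. Hence $[G,Z]\in K$. $\square$

**Proof of Theorem 3.** The set $K^{\rm coh}$ is a body, convexity being a consequence of the matrix convexity of $G\mapsto G^\top G$. By (4) and Gershgorin's theorem, its elements satisfy
$$\|G\|_{(s)}^2\le a^2+sa(1+w).$$
Together with Theorem 2 for $k=n$, this gives the bound on $\Phi_s(K^{\rm sdp})$.

Now fix $S$ and $G\in K^{\rm sdp}_S$. Let $M$ be the principal submatrix, indexed by $S$, of a matrix certifying (4). The columns $g_i$ of $G$ have norm at most $a$. Consider the inequalities
$$\|z_j\|_2<a,\qquad |\langle g_i,z_j\rangle|<a(1+w),\qquad |\langle z_j,z_{j'}\rangle|<a(1+w), \tag{11}$$
for $i\in S$ and distinct $j,j'\notin S$.

We apply Lemma 3 once with $Q=I$, once for each nonzero $g_i$ with $Q=g_i^\top/\|g_i\|_2$, and once for each $j$, conditionally on $z_j\neq0$, to the remaining columns with $Q=z_j^\top/\|z_j\|_2$. This shows that (11) fails with probability at most $(n+1)n^{-5}$.

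The conditions (11) are open. When they hold, the matrix
$$[G,Z]^\top[G,Z]+\begin{pmatrix}M-G^\top G&0\\0&0\end{pmatrix}$$
certifies that $[G,Z]\in K^{\rm coh}$. Its block indexed by $S$ is $M$, and its other entries are the inner products bounded in (11).

Finally, the fiber of $K^{\rm sdp}$ is the intersection of the fibers of $K^{\rm coh}$ and $K_n^{\rm ch}$. Conditions (10) and (11) hold together outside an event of probability at most
$$(n+q+4)n^{-5}\le(2n+3)n^{-5}\le n^{-2}.$$
The risk bound follows from Proposition 1. $\square$

### 5.2 Proofs of the results of Section 3

**Proof of Theorem 4.** Under the constraint $T_{S^c}=0$, the criterion (5) is strictly convex. Its minimizer $(\widetilde m,\widetilde T)$ depends on the data only through $(Y_S,\bar Y_{S^c})$. Write its residual as
$$Y-\widetilde m\mathbf 1_n^\top-\widetilde T=[G,Z].$$
By Lemma 1, $G\in K_S$ and $[G,Z]\mathbf 1_n=0$. Consequently $b=\bar Y_{S^c}-\widetilde m$ satisfies
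$$\|b\|_2=\frac{\|G\mathbf 1_s\|_2}{n-s}\le\frac{2\sqrt s\,\Phi_s}{n}\le1.$$

We have $Z=Z^0+b\mathbf 1^\top$, where $Z^0$ is the matrix of centered inliers. This matrix is independent of $(G,b)$. Let $\zeta\sim\mathcal N(0,I_p/(n-s))$ be independent of the data. Conditionally on $(G,b)$, each of the two matrices $Z\pm\zeta\mathbf 1^\top$ has independent $\mathcal N(b,I_p)$ columns.

With probability at least $1-2n^{-2}$, both lie in the convex set $\operatorname{int}K(G)$, and then so does their midpoint $Z$. By Lemma 1, $(\widetilde m,\widetilde T)$ is then the unique solution of (5). The claimed inequality is the bound on $\|b\|_2$. $\square$

**Proof of Theorem 5.** Let $S$ be a set of $s$ indices containing the support of $\Theta$. Let $B$ be the matrix formed by the rows of $D$ in $S$, and let $\Gamma=BB^\top$. By Lemma 2, with probability at least $1-3e^{-N/32}$,
$$\Gamma\succeq\frac N4I,\qquad \|W\|\le2\sqrt N+\sqrt p,\qquad \|W\|_F\le2\sqrt{Np}. \tag{12}$$
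We work on this event, which depends only on $(B,W)$.

The minimizer $\widetilde T$ of (6) under the constraint $T_{S^c}=0$ is then unique. Put $E=V-\widetilde T_SB$ and $ED^\top=\nu[G,Z]$. Lemma 1 gives $G\in K_S$. Solving $EB^\top=\nu G$, we find
$$\widetilde T_S-\Theta_S=(WB^\top-\nu G)\Gamma^{-1},\qquad E=W(I-B^\top\Gamma^{-1}B)+\nu G\Gamma^{-1}B. \tag{13}$$

The first term of $E$ has spectral norm at most $\sqrt{5(N+p)}\le\nu/2$. The second has rank at most $s$ and spectral norm at most $2\nu\Phi_s/\sqrt N\le\nu/2$. Thus $\|E\|\le\nu$.

We also have $\|E\|_F^2\le r\nu^2$. This is immediate if $r=p$. If $r=N/64$, it follows from
$$\|E\|_F\le2\sqrt{Np}+\sqrt s\,\nu/2\le\sqrt r\,\nu.$$

Conditionally on $(B,W)$, the columns of $Z$ are independent $\mathcal N(0,EE^\top/\nu^2)$ vectors, so extensibility applies. By Lemma 1, $\widetilde T$ is the unique solution of (6), except on an event of probability $n^{-2}$.

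Finally, $WB^\top\Gamma^{-1/2}$ is a standard Gaussian $p\times s$ matrix. By (12), (13) and Lemma 2, outside a further event of probability $n^{-2}$,
$$\|\widetilde T-\Theta\|\le\frac{2(\sqrt p+\sqrt s+2\sqrt{\log n})}{\sqrt N}+\frac{4\nu\Phi_s}{N}.$$
The inequality $(N+p)\Phi_s^2/N\le\Phi_s^2+p/16$ completes the proof. $\square$

## 6. A technical lemma

The next lemma is a form of the primal–dual witness argument of Wainwright (2009), applied to the group lasso by Obozinski et al. (2011). The unpenalized variable $u$ may be absent.

**Lemma 1.** *Let $\mathcal A$ be a linear map between Euclidean spaces, $K$ a body, $\nu>0$, and*
$$\mathcal J(u,T)=\tfrac12\|y-\mathcal A(u,T)\|_2^2+\nu\,\Omega_K(T).$$
*Let $(\widetilde u,\widetilde T)$ minimize $\mathcal J$ under the constraint $T_{S^c}=0$, and put $e=y-\mathcal A(\widetilde u,\widetilde T)$. Then $\mathcal A^*e=(0,\nu[G,Z])$ with $G\in K_S$. If $Z\in\operatorname{int}K(G)$, the constrained and unconstrained minimizers of $\mathcal J$ coincide.*

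**Proof.** The restriction of $\Omega_K$ to matrices supported on $S$ is the support function of $K_S$. The optimality conditions therefore give the stated form of $\mathcal A^*e$, with $G\in K_S$ and $\langle G,\widetilde T_S\rangle=\Omega_K(\widetilde T)$. By convexity of the quadratic term,
$$\mathcal J(u,T)-\mathcal J(\widetilde u,\widetilde T)\ge\nu\big(\Omega_K(T)-\langle[G,Z],T\rangle\big).$$
If $K(G)$ contains the Frobenius ball of radius $\eta>0$ centered at $Z$, the right-hand side is at least $\nu\eta\|T_{S^c}\|_F$. This proves the claim. $\square$

## 7. Tail bounds

The following facts are consequences of Gordon's comparison inequalities and of Gaussian concentration (Gordon, 1985; Davidson and Szarek, 2001).

**Lemma 2.** *Let $\Xi$ be a $p\times j$ standard Gaussian matrix, $A$ a fixed matrix with $\|A\|\le1$, and $t>0$. Each of the following inequalities fails with probability at most $e^{-t^2/2}$:*
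$$\|A\Xi\|\le\|A\|_F+\sqrt j+t,\qquad \|\Xi\|_F\le\sqrt{pj}+t,$$
*and, if $j\le p$, $\ \sigma_{\min}(\Xi)\ge\sqrt p-\sqrt j-t$.*

**Lemma 3.** *Let $Z$ have at most $n$ independent $\mathcal N(b,\Sigma)$ columns, with $\|b\|_2\le1$ and $\Sigma\preceq I_p$. Let $Q$ be a fixed matrix with $\|Q\|\le1$ and $\operatorname{tr}(Q\Sigma Q^\top)\le d$; the latter holds in particular if $Q$ has rank at most $d$. Then, for every $j\in[n]$,*
$$\mathbf P\big(\|QZ\|_{(j)}\ge\sqrt d+w\sqrt j\big)\le n^{-5}.$$

**Proof.** For $|J|\le j$, write $QZ_J=Q\Sigma^{1/2}\Xi_J+Qb\mathbf 1^\top$. Lemma 2 with $t^2=12j\log n$ gives
$$\|QZ_J\|\le\sqrt d+\sqrt j\,\big(2+\sqrt{12\log n}\big)<\sqrt d+w\sqrt j$$
outside an event of probability $n^{-6j}$. It suffices to take a union bound over the maximal sets $J$, of which there are at most $n^j$. $\square$
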